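# Global Linear Convergence of the Burke–Xu Non-Interior Path-Following Algorithm for Solvable Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burke and Xu proved that their non-interior path following algorithm for the linear complementarity problem is globally linearly convergent when the matrix is $P_0+R_0$ and a non-degeneracy condition holds. That condition forces the solution to be unique. We show that the same algorithm, unchanged, is globally linearly convergent on every solvable problem with a sufficient matrix. Uniqueness, strict complementarity and strict feasibility are not required. After finitely many iterations, the rate is bounded in terms of the dimension, the $P_*(\kappa)$ constant and the parameters of the algorithm alone. For $P_0+R_0$ matrices we weaken the non-degeneracy condition and prove a converse: for neighborhoods of width $\beta>2$, a linear rate uniform over starting points holds for every right-hand side exactly when the matrix is sufficient. A variant with prescribed step sizes, which needs bounds on $\kappa$ and on the size of a solution, has polynomial iteration complexity.

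## 1 Introduction

This paper concerns the rate of convergence of non-interior path following for the linear complementarity problem:

**LCP$(q,M)$:** Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $z=(x,y)$ in $\mathcal A:=\{(x,y): y=Mx+q\}$ such that
$$x\ge0,\qquad y\ge0,\qquad x^Ty=0.$$

The solution set is denoted by $S$. Non-interior methods go back to Chen and Harker [4] and Kanzow [15]. The one studied here uses Kanzow's function
$$\psi_\mu(a,b)=a+b-\sqrt{a^2+b^2+2\mu},\qquad \Psi_\mu(z)=\big(\psi_\mu(x_i,y_i)\big)_{i=1}^n .$$
The zeros of $\Psi_\mu$ in $\mathcal A$, for $\mu>0$, form the central path. Burke and Xu [1] alternate damped Newton steps with reductions of $\mu$, keeping the iterates in the neighborhood
$$\mathcal N(\beta,\mu):=\{z\in\mathcal A:\ \|\Psi_\mu(z)\|^2\le\beta\mu\}.$$
Their main result [1, Theorem 4.4] says that $\mu$ decreases at a global linear rate if $M$ is $P_0+R_0$ and the FLP (Fukushima–Luo–Pang) condition holds. This condition asks that all principal minors of $M_{JJ}$ be nonzero, where
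$$J:=\{j:\ y_j=0\text{ for some }(x,y)\in S\}.$$
It implies that $S$ is a singleton. The rate depends on a bound $L$ for the inverse Jacobians.

Bounded inverse Jacobians also underlie the global rates in later work such as [2, 5, 10]. Rates without nonsingularity have been obtained under strict complementarity. Huang, Qi and Sun [13] give a local result of this kind for monotone problems. The closest result we know of is that of Huang and Sun [14], who prove global linear convergence of a different non-interior algorithm for sufficient matrices, again under strict complementarity.

Burke and Xu also asked whether non-interior methods can have polynomial complexity. The polynomial method of [19] keeps its iterates positive. The bounds of [3] involve condition numbers of a $P$ matrix, and the bound of [11] is polynomial in $1/\epsilon$. Recently Dai, Diao, Liu and Zhang [9] gave a smoothing method with an $O(\sqrt\nu\log(1/\epsilon))$ bound for linear programs over symmetric cones of rank $\nu$. They assume primal and dual strict feasibility and use a different neighborhood.

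We prove the following.

1. If $M$ is sufficient and $S\neq\emptyset$, the algorithm of [1] is globally linearly convergent for all admissible parameters and starting points. Once $\mu$ is below a data-dependent threshold, each iteration reduces it by at least the fraction
$$\min\Big\{\sigma_2,\ \frac{\alpha_1\alpha_2\sigma_1\,\beta}{832\,(1+4\kappa)(n+\beta)^{3/2}}\Big\},\tag{1.1}$$
where $M\in P_*(\kappa)$ and $\alpha_i,\sigma_i$ are the backtracking parameters. The constant $L$ does not appear.
2. If $M$ is $P_0+R_0$, it is enough that $M_{JJ}$ be sufficient, or that $S$ be a singleton. Either statement contains the linear convergence result of [1].
3. If $M$ is $P_0+R_0$ but not sufficient and $\beta>2$, then for some $q$ no linear rate holds uniformly over starting points.
4. Suppose $M\in P_*(\kappa)$, with $\kappa$ and a bound on some solution known. Then prescribed step sizes give a reduction of $\mu$ by a fraction of order $(1+\kappa)^{-5}n^{-2}$ from the first iteration on, starting from any point of $\mathcal A$.

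The proofs rest on the observation that the linearization error of $\Psi_\mu$ is governed by the complementarity gap at the end of the full Newton step. This gap can be controlled even when the step is very long.

Section 2 collects properties of the neighborhood, and Section 3 analyzes one iteration. The first two results are proved in Section 4, the converse in Section 5, and the complexity bound in Section 6. Section 7 has some closing remarks.

Norms are Euclidean unless marked otherwise, and $e$ is the vector of ones. Products, quotients, roots, minima and inequalities of vectors are componentwise. For $p=(u,v)$ and $\hat p=(\hat u,\hat v)$ in $\mathbb R^{2n}$ we write $\langle p,\hat p\rangle:=u^T\hat v+v^T\hat u$.

## 2 The Neighborhood of the Central Path

With $z=(x,y)$ and $\mu>0$ we associate
$$\rho=\sqrt{x^2+y^2+2\mu e},\qquad h=\Psi_\mu(z),\qquad u=x-h=\rho-y,\qquad v=y-h=\rho-x,$$
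$$p=(u,v),\qquad \omega=\sqrt{uv},\qquad D=\operatorname{diag}(u/\omega)=\operatorname{diag}(\omega/v).$$
Shifting by the residual to obtain a positive pair is a familiar device in smoothing methods; see [12].

**Lemma 2.1** *Let $\mu>0$ and $\tau\in(0,1]$.*

1. *We have $0<u,v<2\rho$ and $uv=\mu e+h^2/2$. In particular, $\mu/\rho\le2\min\{u,v\}$.*
2. *The function $\psi_\mu$ is strictly concave, with gradient $(v_i,u_i)/\rho_i$ at $(x_i,y_i)$.*
3. *For all $a,b\in\mathbb R$,*
$$0\le\psi_{\tau\mu}(a,b)-\psi_\mu(a,b)\le(1-\sqrt\tau)\sqrt{2\mu},\tag{2.1}$$
$$\psi_{\tau\mu}(a,b)\le\tau\psi_\mu(a,b)+(1-\tau)\min\{a,b\}.\tag{2.2}$$

**Proof** Part 1 follows from $|x|,|y|<\rho$ and from expanding $h^2=(x+y-\rho)^2$. Part 2 follows by differentiation. Inequality (2.1) follows from the triangle inequality in $\mathbb R^3$. For (2.2), note that $\psi_\mu(a,b)$ is convex in $\mu$ and that $\psi_0(a,b)\le\min\{a,b\}$. □

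Since $\min\{x,y\}=\min\{u,v\}+h$ and $0<\min\{u,v\}\le\omega$, every $z\in\mathcal N(\beta,\mu)$ satisfies
$$\|\omega\|^2=u^Tv\le(n+\beta/2)\mu,\qquad \|\min\{x,y\}\|\le2\sqrt{(n+\beta)\mu}.\tag{2.3}$$

Next we recall the matrix classes that are needed.

**Definition 2.2** *The matrix $M$ is*

*(a) $P_0$ (respectively $P$) if its principal minors are nonnegative (respectively positive);*

*(b) $R_0$ if LCP$(0,M)$ has only the zero solution, and $P_0+R_0$ if it is both $P_0$ and $R_0$;*

*(c) column sufficient if $\xi_i(M\xi)_i\le0$ for all $i$ implies $\xi_i(M\xi)_i=0$ for all $i$, and sufficient if both $M$ and $M^T$ are column sufficient;*

*(d) $P_*(\kappa)$, where $\kappa\geq0$, if $\xi^TM\xi+4\kappa\sum_i\max\{\xi_i(M\xi)_i,0\}\ge0$ for all $\xi$.*

If $M_{\mathcal I\mathcal I}$ is nonsingular, the *principal pivot* on the index set $\mathcal I$ exchanges $x_i$ and $y_i$ for $i\in\mathcal I$. This produces an equivalent problem, whose matrix is called a principal pivotal transform of $M$. Pivots preserve the classes $P_0$ and $R_0$ [7]. We use the following known facts.

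**Theorem 2.3**

*(a) [8, 16, 18] A matrix is sufficient if and only if it is $P_*(\kappa)$ for some $\kappa$. Positive semidefinite matrices, $P$ matrices, and principal submatrices of sufficient matrices are sufficient. Sufficient matrices are $P_0$.*

*(b) [6] For $n\ge2$, $M$ is sufficient if and only if every $2\times2$ principal submatrix of every principal pivotal transform of $M$, including $M$ itself, is sufficient.*

*(c) [17] If $S\ne\emptyset$, there is a constant $C$ with $\operatorname{dist}(z,S)\le C\|\min\{x,y\}\|$ for all $z\in\mathcal A$ for which $\|\min\{x,y\}\|$ is small enough.*

*(d) [1, Proposition 2.4], [15, Corollary 3.9] If $M$ is $P_0+R_0$, then for every $q$ the set $S$ is nonempty, and $\bigcup_{0<\mu\le\bar\mu}\mathcal N(\beta,\mu)$ is bounded for all $\beta,\bar\mu>0$.*

Let $M$ be $P_0$ and let $D$ be a positive diagonal matrix. The determinant of $I+DMD$ is one plus the sum of the principal minors of $DMD$, so it is at least 1. Let $\chi(D)$ be the least number $\chi\ge1$ such that
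$$\|a-b\|\le\chi\|a+b\|\quad\text{whenever } b=DMDa.$$
Since $a-b=\big(2(I+DMD)^{-1}-I\big)(a+b)$, we have
$$2\|(I+DMD)^{-1}\|-1\le\chi(D)\le2\|(I+DMD)^{-1}\|+1.\tag{2.4}$$
The next two estimates are of a type standard in interior point theory [16].

**Lemma 2.4** *Let $M$ be $P_*(\kappa)$ and set $\theta=1+4\kappa$.*

1. *$\chi(D)^2\le\theta$ for every positive diagonal $D$.*
2. *If $p=(u,v)\ge0$, $\hat p=(\hat u,\hat v)\ge0$ and $v-\hat v=M(u-\hat u)$, then $\langle p,\hat p\rangle\le\theta(u^Tv+\hat u^T\hat v)$.*

**Proof** Applying Definition 2.2(d) to $\xi=Da$ and using $4a_ib_i\le(a_i+b_i)^2$ gives $-a^Tb\le\kappa\|a+b\|^2$. Part 1 follows because $\|a-b\|^2=\|a+b\|^2-4a^Tb$. For Part 2, apply the definition to $\xi=u-\hat u$ and use $\xi_i(M\xi)_i\le u_iv_i+\hat u_i\hat v_i$. □

The last result of this section says that, when the residual is small, $2p$ dominates a feasible point. The threshold depends on the data, but the factor 2 does not.

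**Proposition 2.5** *For every $(q,M)$ there is $\delta\in(0,\infty]$ with the following property. If $z\in\mathcal A$, $\mu>0$ and $\|h\|\le\delta$, then some $\hat z\in\mathcal A$ satisfies $0\le\hat z\le2p$. If $q=0$, one may take $\delta=\infty$.*

**Proof** Choose $\delta$ so that $\|h\|\le\delta$ implies
$$|(B^{-1}(M-I)h)_i|\le\tfrac12|(B^{-1}q)_i|\tag{2.5}$$
for every nonsingular $n\times n$ submatrix $B$ of $[-M\ \ I]$ and every $i$ with $(B^{-1}q)_i\ne0$. There are finitely many such pairs $(B,i)$, and none if $q=0$.

The vector $p$ is a nonnegative solution of $v-Mu=q+(M-I)h$. Hence $p\ge\sum_jc_jp^j$, where the $p^j$ are nonnegative basic solutions of this system and the $c_j$ are convex weights. Let $\hat z^j\in\mathcal A$ be the basic solution with the same basis as $p^j$ and right-hand side $q$. By (2.5), each nonzero entry of $\hat z^j$ is positive and is at most twice the corresponding entry of $p^j$. Take $\hat z=\sum_jc_j\hat z^j$. □

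## 3 The Algorithm

The following is the algorithm of [1, Section 3].

**Step 0** (Initialization) Choose $\beta,\mu_0>0$, a point $z^0\in\mathcal N(\beta,\mu_0)$, and $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$.

**Step 1** (Newton Direction) Find $\Delta z^k=(\Delta x^k,\Delta y^k)$ with $\Delta y^k=M\Delta x^k$ and $\Psi_{\mu_k}(z^k)+\Psi_{\mu_k}'(z^k)\Delta z^k=0$.

**Step 2** (Line Search) If $\Psi_{\mu_k}(z^k)=0$, put $\lambda_k=0$. Otherwise take the largest $\lambda_k\in\{1,\alpha_1,\alpha_1^2,\dots\}$ with
$$\|\Psi_{\mu_k}(z^k+\lambda_k\Delta z^k)\|^2\le(1-\sigma_1\lambda_k)\|\Psi_{\mu_k}(z^k)\|^2 .$$
Put $z^{k+1}=z^k+\lambda_k\Delta z^k$.

**Step 3** (Reduction of $\mu$) Take the largest $\gamma_k\in\{1,\alpha_2,\alpha_2^2,\dots\}$ with $z^{k+1}\in\mathcal N(\beta,(1-\sigma_2\gamma_k)\mu_k)$. Put $\mu_{k+1}=(1-\sigma_2\gamma_k)\mu_k$, increase $k$, and go to Step 1.

Because $\psi_\mu$ is symmetric, a principal pivot carries runs of the algorithm to runs of the algorithm. The next theorem measures the progress of one iteration without reference to $\|\Delta z^k\|$.

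**Theorem 3.1** *Let $M$ be $P_0$, and let $(z,\mu)=(z^k,\mu_k)$ with $z\in\mathcal N(\beta,\mu)$.*

1. *The Newton direction $\Delta z$ exists and depends continuously on $(z,\mu)$. The point $z^+=z+\Delta z$ is the unique point of $\mathcal A$ with*
$$vx^++uy^+=2\mu e.\tag{3.1}$$
2. *Put $g=\mu e-x^+y^+$ and $E(\lambda)=(1-\lambda)h-\Psi_\mu(z+\lambda\Delta z)$, and let $\rho(\lambda)$ be the vector $\rho$ at $(z+\lambda\Delta z,\mu)$. Then $g\ge0$ and $E(\lambda)\ge0$. If $\lambda^2g_i\le\mu/4$, then*
$$\rho_i(\lambda)\ge\rho_i/2\quad\text{and}\quad E_i(\lambda)\le2\lambda^2g_i/\rho_i.\tag{3.2}$$
3. *If $\|\Psi_\mu(z^{k+1})\|^2\le(1-\eta)\beta\mu$ with $\eta\in(0,1]$, then*
$$\sigma_2\gamma_k\ge\min\Big\{\sigma_2,\ \frac{\alpha_2\eta\sqrt\beta}{4\sqrt{n+\beta}}\Big\}.$$
4. *If $e^Tg\le K\mu$ with $K\ge n+\beta$, then*
$$\sigma_2\gamma_k\ge\min\Big\{\sigma_2,\ \frac{\alpha_1\alpha_2\sigma_1\beta}{32K\sqrt{n+\beta}}\Big\}.$$

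*In particular, both backtracking procedures terminate.*

**Proof** 1. By Lemma 2.1, the Newton equation reads $v\Delta x+u\Delta y=-\rho h$. This is (3.1), because
$$vx+uy-\rho h=\rho^2-x^2-y^2=2\mu e.$$
Dividing (3.1) by $\omega$ gives the nonsingular system $(I+DMD)D^{-1}x^+=2\mu/\omega-Dq$.

2. Concavity gives $E(\lambda)\ge0$. Fix a component and drop its index. Put $\rho'=(x\Delta x+y\Delta y)/\rho$ and $\ell(\lambda)=\rho+\lambda\rho'$. The Newton equation says that $\ell(1)=x^++y^+$. Moreover,
$$E(\lambda)=\rho(\lambda)-\ell(\lambda),\qquad \rho(\lambda)^2-\ell(\lambda)^2=\lambda^2\big((\Delta x)^2+(\Delta y)^2-\rho'^2\big).$$
Taking $\lambda=1$ shows that $(\Delta x)^2+(\Delta y)^2-\rho'^2=2g$. The Cauchy–Schwarz inequality gives
$$\rho^2\rho'^2\le(\rho^2-2\mu)\big((\Delta x)^2+(\Delta y)^2\big)=(\rho^2-2\mu)(\rho'^2+2g).$$
Hence $g\ge0$ and $\mu\rho'^2\le g\rho^2$. If $\lambda^2g\le\mu/4$, it follows that $\rho(\lambda)\ge\ell(\lambda)\ge\rho/2$. Therefore
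$$E(\lambda)=\frac{2\lambda^2g}{\rho(\lambda)+\ell(\lambda)}\le\frac{2\lambda^2g}{\rho}.$$

3. For $\tau\in(0,1]$, inequality (2.1) gives
$$\|\Psi_{\tau\mu}(z^{k+1})\|\le(1-\eta/2)\sqrt{\beta\mu}+(1-\sqrt\tau)\sqrt{2n\mu}.$$
The right side is at most $\sqrt{\beta\tau\mu}$ when $(1-\sqrt\tau)(\sqrt{2n}+\sqrt\beta)\le\eta\sqrt\beta/2$. Now $1-\sqrt\tau\le1-\tau$ and $\sqrt{2n}+\sqrt\beta\le2\sqrt{n+\beta}$. So the test in Step 3 is passed whenever $\sigma_2\gamma\le\eta\sqrt\beta/(4\sqrt{n+\beta})$, and the claim follows.

4. Put $\bar\lambda=\sqrt\beta/(8K)$. Since $K\ge1+\beta\ge2\sqrt\beta$, we have $\bar\lambda\le1/16$ and $\bar\lambda^2K\le1/4$. For $0\le\lambda\le\bar\lambda$, (3.2) and $\rho_i\ge\sqrt{2\mu}$ give
$$\|E(\lambda)\|\le\lambda^2K\sqrt{2\mu}\le\tfrac{\lambda}4\sqrt{\beta\mu/2}.$$
If $\|h\|^2\ge\beta\mu/2$, then for all such $\lambda$,
$$\|\Psi_\mu(z+\lambda\Delta z)\|^2\le(1-3\lambda/4)^2\|h\|^2\le(1-\lambda)\|h\|^2.$$
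Hence $\lambda_k\ge\alpha_1\bar\lambda$, and Part 3 applies with $\eta=\sigma_1\alpha_1\bar\lambda$.

If $\|h\|^2<\beta\mu/2$, Step 2 still terminates, because $E(\lambda)=O(\lambda^2)$. It does not increase $\|\Psi_\mu\|$, so Part 3 applies with the same $\eta$. □

## 4 Global Linear Convergence

By Theorem 3.1, a linear rate follows from an upper bound on $e^Tg/\mu=n-(x^+)^Ty^+/\mu$. As in the analysis of infeasible interior point methods [20], we obtain the bound by comparison with a feasible point.

**Lemma 4.1** *Let $M$ be $P_0$ and $z\in\mathcal N(\beta,\mu)$. If $\hat z\in\mathcal A$ is nonnegative and $f=(v\hat x+u\hat y)/\omega$, then*
$$e^Tg\le n\mu+\chi(D)^2\big(\sqrt{n\mu}+\|f\|\big)^2.\tag{4.1}$$
*Moreover, if $\beta\mu\le\delta^2$, with $\delta$ as in Proposition 2.5, then*
$$e^Tg\le26\,\chi(D)^2(n+\beta)\mu.\tag{4.2}$$

**Proof** Put $a=D^{-1}(x^+-\hat x)$ and $b=D(y^+-\hat y)$. Then $b=DMDa$, and $a+b=2\mu/\omega-f$ by (3.1). Since $\omega_i\ge\sqrt\mu$, we get $\|a+b\|\le2\sqrt{n\mu}+\|f\|$. The vectors $D^{-1}\hat x$ and $D\hat y$ are nonnegative and add up to $f$. Therefore
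$$\|D^{-1}x^+-Dy^+\|\le\|a-b\|+\|f\|\le2\chi(D)\big(\sqrt{n\mu}+\|f\|\big).$$
Now (4.1) follows from $-4(x^+)^Ty^+\le\|D^{-1}x^+-Dy^+\|^2$.

For (4.2), take $\hat z$ from Proposition 2.5. Then $0\le f\le4\omega$, so $\|f\|\le4\sqrt{(n+\beta)\mu}$ by (2.3). □

For sufficient matrices, $\chi(D)$ is bounded by Lemma 2.4. The next proposition treats two other cases.

**Proposition 4.2** *Let $M$ be $P_0+R_0$, and suppose that $M_{JJ}$ is sufficient or that $S$ is a singleton. Then, for all $\beta,\bar\mu>0$, the quantity $\chi(D)$ is bounded over all $z\in\mathcal N(\beta,\mu)$ with $0<\mu\le\bar\mu$.*

**Proof** Suppose that $\chi(D)\to\infty$ along a sequence of such pairs $(z,\mu)$. By Theorem 2.3(d), we may assume that $(z,\mu)\to(z^*,\mu_*)$. Continuity and (2.4) force $\mu_*=0$, and then $z^*\in S$ by (2.3). Put $W=I+DMD$. By (2.4), we reach a contradiction if we show that $W^{-1}$ stays bounded.

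Suppose first that $M_{JJ}$ is sufficient, and let $\bar J$ be the complement of $J$. For all $i$ we have $D_{ii}=u_i/\omega_i=O(\mu^{-1/2})$. For $i\in\bar J$ we have $v_i\to y_i^*>0$, so $D_{ii}=\omega_i/v_i=O(\mu^{1/2})$. Thus the blocks $W_{J\bar J}$, $W_{\bar JJ}$ and $W_{\bar J\bar J}$ are bounded. Lemma 2.4 and (2.4), applied to $M_{JJ}$, show that $(W_{JJ})^{-1}$ is bounded.

The Schur complement $W_{\bar J\bar J}-W_{\bar JJ}(W_{JJ})^{-1}W_{J\bar J}$ is therefore bounded. Its determinant is $\det W/\det W_{JJ}$. This is at least 1, since the expansion of $\det W$ in nonnegative principal minors of $DMD$ contains that of $\det W_{JJ}$. So the Schur complement has a bounded inverse, and block inversion shows that $W^{-1}$ is bounded.

Suppose next that $S=\{z^*\}$. Choose $q^j\to q$ such that $q^j_{\mathcal I}$ lies outside the range of $M_{\mathcal I\mathcal I}$ whenever this submatrix is singular. Each LCP$(q^j,M)$ has a solution. Along a subsequence these solutions satisfy $y_i=0$ for $i\in\mathcal I$ and $x_i=0$ for $i\notin\mathcal I$, for one fixed $\mathcal I$. By the choice of $q^j$, the matrix $M_{\mathcal I\mathcal I}$ is nonsingular. Hence the solutions converge, necessarily to $z^*$.

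A pivot on $\mathcal I$ exchanges $a_i$ and $b_i$ for $i\in\mathcal I$ in the definition of $\chi(D)$, and so leaves $\chi(D)$ unchanged. We may therefore assume that $x^*=0$. Theorem 2.3(c) and (2.3) then give $u=x-h=O(\sqrt\mu)$, so $D$ is bounded. Thus $W$ is bounded and $\det W\ge1$, which shows that $W^{-1}$ is bounded. □

We can now prove the main result.

**Theorem 4.3** *Assume one of the following.*

**(H1)** *$M$ is sufficient and $S\ne\emptyset$.*

**(H2)** *$M$ is $P_0+R_0$, and either $M_{JJ}$ is sufficient or $S$ is a singleton.*

*Let $(z^k,\mu_k)$ be generated by the algorithm of Section 3, with any choices in Step 0.*

*(i) There is $\bar\gamma>0$ such that $\gamma_k\ge\bar\gamma$ for all $k\ge0$. Hence $\mu_k\le(1-\sigma_2\bar\gamma)^k\mu_0$. Under (H2), for each $\bar\mu>0$ a single $\bar\gamma$ serves all starting pairs with $\mu_0\le\bar\mu$.*

*(ii) There is a constant $C$ with $\operatorname{dist}(z^k,S)\le C\sqrt{\mu_k}$ for all $k$. Under (H2), the sequence $\{z^k\}$ is bounded.*

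*(iii) Under (H1), with $M\in P_*(\kappa)$, the fraction $1-\mu_{k+1}/\mu_k$ is at least the number (1.1) whenever $\beta\mu_k\le\delta^2$. This holds for all large $k$, and for all $k$ if $q=0$.*

**Proof** (i) Assume (H2). By (4.2) and Proposition 4.2, the ratio $e^Tg/\mu$ is bounded over the pairs $z\in\mathcal N(\beta,\mu)$ with $\mu\le\min\{\bar\mu,\delta^2/\beta\}$. The pairs with $\delta^2/\beta\le\mu\le\bar\mu$ form a compact set, on which the ratio is continuous. Part 4 of Theorem 3.1 now gives $\bar\gamma$.

Assume (H1), with $M\in P_*(\kappa)$. When $\beta\mu_k\le\delta^2$, inequality (4.2) and Lemma 2.4 allow us to use Part 4 of Theorem 3.1 with
$$K=26(1+4\kappa)(n+\beta).\tag{4.3}$$
Every $\gamma_k$ is positive, so it remains only to show that $\mu_k\to0$. This needs an argument, because the neighborhoods may be unbounded.

Suppose that $\mu_k\downarrow\mu_\infty>0$. Then $\sum\gamma_k<\infty$. Part 3 of Theorem 3.1, applied with $\eta=\sigma_1\lambda_k$ whenever $\lambda_k>0$, shows that $\sum\lambda_k<\infty$. After discarding finitely many iterations, we may assume that $\lambda_k<1$ for all $k$. Then the numbers
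$$\nu_k:=\frac{\mu_k}{\mu_0}\prod_{j<k}(1-\lambda_j)$$
are bounded away from zero.

Write $h^k$ and $p^k$ for the vectors $h$ and $p$ at $(z^k,\mu_k)$, and put $\tau_k=\mu_{k+1}/\mu_k$. Fix $z^*\in S$, and define points of $\mathcal A$ by $\hat z^0=z^0$ and
$$\hat z^{k+1}=\tau_k\big((1-\lambda_k)\hat z^k+\lambda_kz^*\big)+(1-\tau_k)z^{k+1}.$$
From (2.2) and $E(\lambda_k)\ge0$ we obtain
$$h^{k+1}\le\tau_k(1-\lambda_k)h^k+(1-\tau_k)\min\{x^{k+1},y^{k+1}\}.$$
Since $z^*\ge0$, it follows that
$$\hat z^{k+1}-(h^{k+1},h^{k+1})\ge\tau_k(1-\lambda_k)\big(\hat z^k-(h^k,h^k)\big).$$
By induction, $\hat z^k-(h^k,h^k)\ge\nu_kp^0$. Hence there is $\epsilon>0$ such that every $h^k+\epsilon e$ belongs to
$$H:=\{r\in\mathbb R^n:\ z\ge(r,r)\text{ for some }z\in\mathcal A\}.$$

The set $H$ is a projection of a polyhedron, so it is closed. The sequence $\{h^k\}$ is bounded; let $h^k\to\bar h$ along a subsequence. Then some $\bar z\in\mathcal A$ satisfies $\bar z\ge(\bar h+\epsilon e,\bar h+\epsilon e)$. Far along the subsequence, the vectors $\bar p^k=\bar z-(h^k,h^k)$ are bounded and have all entries at least $\epsilon/2$.

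Since $p^k-\bar p^k=z^k-\bar z$, Part 2 of Lemma 2.4 and (2.3) show that $\langle p^k,\bar p^k\rangle$ is bounded. So $p^k$, and with it $z^k$, is bounded along the subsequence. As $\mu_k\ge\mu_\infty$, continuity bounds $e^Tg/\mu$ there. Part 4 of Theorem 3.1 then keeps $\gamma_k$ away from zero along the subsequence, which contradicts $\sum\gamma_k<\infty$.

(ii) For large $k$, the estimate follows from (2.3) and Theorem 2.3(c). Enlarging $C$ covers the remaining indices. Boundedness under (H2) follows from Theorem 2.3(d).

(iii) Substitute (4.3) in Part 4 of Theorem 3.1, and use (i) and Proposition 2.5. □

**Remarks** 1. For a $P_0$ matrix, the FLP condition says that $M_{JJ}$ is a $P$ matrix. The hypotheses of [1, Theorem 4.4] therefore imply (H2).

2. Hypothesis (H1) covers the LCP formulations of all linear and convex quadratic programs that have an optimal solution. It allows $S$ to be unbounded and the central path to be empty.

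3. Fix the backtracking parameters and take $\beta$ proportional to $n$. Then, in the phase described by (iii), $O((1+\kappa)\sqrt n)$ iterations halve $\mu$. This is the order of the classical interior point bound [16].

## 5 The Necessity of Sufficiency

If $M$ is sufficient and $R_0$, then (H2) holds for every $q$. The rate is then uniform over starting points, as it is in [1]. We now show that, for $\beta>2$, no other $P_0+R_0$ matrix has this property.

**Theorem 5.1** *Let $M$ be $P_0+R_0$, and fix $\beta>2$ and $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$. The following are equivalent.*

*(a) $M$ is sufficient.*

*(b) For every $q$ there are $C>0$ and $r\in(0,1)$ such that every run of the algorithm with $\mu_0\le1$ satisfies $\mu_k\le Cr^k\mu_0$ for all $k$.*

**Proof** Theorem 4.3 shows that (a) implies (b). Suppose that $M$ is not sufficient, so that $n\ge2$. We construct one $q$ such that, for every $N$, there is a sequence of runs with $\mu_0\to0$ and $\mu_N/\mu_0\to1$. This contradicts (b).

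*Reduction.* By Theorem 2.3(b), after a pivot some $2\times2$ principal submatrix is $P_0$ but not sufficient. If both of its off-diagonal entries vanish, or neither does, a positive row scaling makes them equal in absolute value. The scaled matrix is positive semidefinite, which is impossible because such scalings preserve sufficiency. So exactly one off-diagonal entry vanishes. A diagonal entry also vanishes, since otherwise the submatrix is a $P$ matrix. After renumbering,
$$M_{11}=0,\qquad d:=M_{22}\ge0,\qquad\text{and exactly one of } b:=M_{12},\ c:=M_{21}\text{ is nonzero}.$$

*The starting points.* In the rest of the proof, $j$ ranges over $3,\dots,n$. Put
$$Y_j(s)=1+M_{j1}s,\qquad \Omega=\{s>0:\ Y_j(s)>0\text{ for all }j\}.$$
For a number $s_0\in\Omega$ chosen below, let $q=(0,-cs_0,1,\dots,1)^T$.

The function $G(\zeta)=b^2\zeta^2+\psi_1(\zeta,d\zeta)^2$ increases strictly from 2 to $\infty$ as $\zeta$ decreases from 0 to $-\infty$. Fix $\zeta<0$ with $G(\zeta)=\beta$.

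Let $t\to0$ along a subsequence of the powers of $\alpha_1$. A family of pairs $(z,\mu)$ with $z\in\mathcal N(\beta,\mu)$, indexed by $t$, is said to have *type* $s\in\Omega$ if
$$\mu/t^2\to1,\qquad x_1\to s,\qquad c(x_1-s_0)=o(t),\qquad x_2/t\to\zeta,\qquad x_j/t\to0.\tag{5.1}$$
For points of $\mathcal A$, these limits give $y_1/t\to b\zeta$, $y_2/t\to d\zeta$ and $y_j\to Y_j(s)$. If $\tau\to\bar\tau\in(0,1]$, the first and $j$th components of $\Psi_{\tau\mu}(z)$ are $y_1+O(t^2)$ and $x_j+O(t^2)$. Hence
$$\|\Psi_{\tau\mu}(z)\|^2/(\tau\mu)\to G\big(\zeta/\sqrt{\bar\tau}\big).\tag{5.2}$$

The same computation applies with any $\zeta'\in(\zeta,0)$ in place of $\zeta$, and $G(\zeta')<\beta$. So the choice $\mu=t^2$ and $x=(s_0,t\zeta_t,0,\dots,0)^T$, with $\zeta_t\downarrow\zeta$ slowly enough, gives a starting family of type $s_0$.

Suppose that Step 2 produces a family $(z',\mu)$ of some type. The factors $\tau\in[1-\sigma_2,1]$ by which Step 3 multiplies $\mu$ must then tend to 1. Indeed, a limit point $\bar\tau<1$ would make the limit in (5.2) exceed $\beta$. Thus Step 3 preserves the type.

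It is therefore enough to choose $s_0$ so that each successive application of Step 2 produces, along a subsequence, a family of some type. After $N$ iterations, (5.1) then gives $\mu_N/\mu_0\to1$.

For a family of type $s$, Lemma 2.1 gives
$$u_1\to s,\quad \frac{v_1}{t^2}\to\frac ws,\quad \frac{(u_2,v_2)}t\to(\bar u,\bar v),\quad \frac{u_j}{t^2}\to\frac1{Y_j(s)},\quad v_j\to Y_j(s).$$
Here $w=1+b^2\zeta^2/2$, $\bar u=\zeta-\psi_1(\zeta,d\zeta)>0$ and $\bar v=d\zeta-\psi_1(\zeta,d\zeta)>0$. Put $m=\bar v+d\bar u>0$.

*Case 1: $b=0$ and $c\ne0$.* Here $s=s_0$ and $w=1$. Write (3.1) in the unknowns $X_1=x_1^+$, $X_2=x_2^+$ and $X_j=x_j^+/t^2$. After scaling its rows, the system converges to
$$X_1+s^2\sum_jM_{1j}X_j=2s,\qquad mX_2+\bar uc(X_1-s)=0,$$
$$Y_j(s)X_j+\frac{1+M_{j1}X_1+M_{j2}X_2}{Y_j(s)}=2.$$
At $s=0$ this system is triangular and nonsingular. For small $s>0$ it is therefore nonsingular, with $X_1=2s+O(s^2)\ne s$ and hence $X_2\ne0$. Fix such an $s_0\in\Omega$. Then $\Delta z$ converges, and $(\Delta x_2,\Delta y_2)$ tends to a vector $\xi\ne0$ with $\bar v\xi_1+\bar u\xi_2=0$.

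The concave functions
$$\varphi_t(\ell)=t^{-1}\psi_\mu(x_2+\ell t\Delta x_2,\ y_2+\ell t\Delta y_2)$$
converge pointwise to $\varphi(\ell)=\psi_1((\zeta,d\zeta)+\ell\xi)$. This function is strictly concave, with $\varphi(0)=-\sqrt\beta$ and $\varphi'(0)=0$.

Suppose the step length satisfied $\lambda\ge\epsilon t$ along a subsequence, for some $\epsilon>0$. For small $t$ we have $\varphi_t(\epsilon)<\varphi_t(0)$, so concavity gives
$$\varphi_t(\lambda/t)\le\varphi_t(\epsilon)\to\varphi(\epsilon)<-\sqrt\beta.$$
This contradicts $z'\in\mathcal N(\beta,\mu)$. Hence $\lambda=o(t)$ and $z'-z=o(t)$, so the new family again has type $s_0$.

*Case 2: $c=0$ and $b\ne0$.* Use the unknowns $X_1=tx_1^+$ and $X_i=x_i^+/t$ for $i\ge2$. After scaling its rows, (3.1) converges to
$$\frac w{s^2}X_1+bX_2+\sum_jM_{1j}X_j=0,\qquad mX_2+\bar u\sum_jM_{2j}X_j=2,\qquad X_j=-\frac{M_{j1}}{Y_j(s)^2}X_1.$$
Put $a_i(s)=\sum_jM_{ij}M_{j1}/Y_j(s)^2$. Eliminating the $X_j$ leaves a $2\times2$ system with determinant
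$$\Gamma(s)=m\big(w/s^2-a_1(s)\big)+b\bar u\,a_2(s).$$
This is a rational function with a double pole at 0. Where $\Gamma(s)\ne0$, the limiting system is nonsingular and $X_1=F(s):=-2b/\Gamma(s)\ne0$.

Let $\Lambda=\{0\}\cup\{\alpha_1^i:i\in\mathbb Z\}$. For $\ell\in\Lambda$, the rational map $T_\ell(s)=s+\ell F(s)$ has derivative 1 at 0. It is therefore nonconstant and has finite fibers. Let $Z$ be the finite set consisting of the zeros of $\Gamma$ and the finite endpoints of $\Omega$. Call $s\in\Omega$ *good* if neither $s$ nor any of its images under finite compositions of the maps $T_\ell$ lies in $Z$. Only countably many points of $\Omega$ fail to be good. Choose $s_0$ good.

For a family of good type $s$, we have $t\Delta x_1\to F(s)\ne0$ and $\Delta x_i=O(t)$ for $i\ge2$. Both $z$ and $z'=z+\lambda\Delta z$ are bounded by Theorem 2.3(d), so $\lambda/t$ is bounded. This ratio lies in the closed set $\Lambda$. Hence, along a subsequence, $\lambda/t\to\ell\in\Lambda$. Then
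$$x_1'\to T_\ell(s),\qquad x_i'-x_i=O(t^2)\quad(i\ge2).$$
The limit of $z'$ is nonnegative by (2.3), so $T_\ell(s)$ lies in the closure of $\Omega$. Since $s$ is good, $T_\ell(s)$ lies in $\Omega$ and is good. The new family thus has good type $T_\ell(s)$, and the argument can be repeated. □

## 6 Polynomial Complexity with Prescribed Steps

The threshold $\delta$ in Theorem 4.3(iii) may be very small. It can be avoided by taking $\mu_0$ large and prescribing the step sizes. The large initial scale is borrowed from infeasible interior point methods [20], but the iterates below need not be nonnegative.

**Theorem 6.1** *Let $M$ be $P_*(\kappa)$ and let $z^0\in\mathcal A$. Let $R>0$ satisfy $\|z^0\|_\infty\le R$ and $\|z^*\|_\infty\le R$ for some $z^*\in S$. Put*
$$\theta=1+4\kappa,\quad K=290\,\theta^3n^2,\quad \lambda=\frac1{40\theta K},\quad \sigma=\frac\lambda{80\theta},\quad \mu_0=2R^2,$$
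*and replace Steps 2 and 3 by*
$$z^{k+1}=z^k+\lambda\Delta z^k,\qquad \mu_{k+1}=(1-\sigma)\mu_k.$$
*Then $z^k\in\mathcal N(10n,\mu_k)$ for all $k$. Consequently, for $0<\epsilon\le R$, we have $\|\min\{x^k,y^k\}\|\le\epsilon$ after $O\big((1+\kappa)^5n^2\log(2nR/\epsilon)\big)$ iterations.*

**Proof** We show by induction that each iterate $(z,\mu)$ satisfies $z\in\mathcal N(10n,\mu)$, and that there is $\hat z\in\mathcal A$ for which $\hat p:=\hat z-(h,h)$ satisfies
$$\hat p\ge\tfrac34z^*,\qquad \langle\hat p,\hat p\rangle\le12n\mu.\tag{6.1}$$
By (2.3), membership in the neighborhood implies $\langle p,p\rangle=2\|\omega\|^2\le12n\mu$.

Initially $2R\le\rho_i\le\sqrt6R$. Hence $h_i^2\le(2+\sqrt6)^2R^2\le10\mu_0$, and all entries of $p$ are at least $R$. So we can take $\hat z=z^0$.

Assume the claim for $(z,\mu)$. Lemma 2.4 and (6.1) give
$$\langle p,\hat p\rangle\le12\theta n\mu,\qquad \langle p,z^*\rangle\le16\theta n\mu.\tag{6.2}$$
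Apply (4.1) with the feasible point $z^*$. Since $\|f\|\le\langle p,z^*\rangle/\sqrt\mu$, we get
$$e^Tg\le n\mu+\theta(17\theta n)^2\mu\le K\mu.$$
As $\lambda^2K\le1/4$, the bounds (3.2) apply.

Let $(z',\mu')$ be the next iterate, and write its residual as $h'=(1-\lambda)h-E+r$, where $E=E(\lambda)$ and $r=\Psi_{\mu'}(z')-\Psi_\mu(z')$. Note that $r=\rho(\lambda)-\sqrt{\rho(\lambda)^2-2\sigma\mu e}$. By (3.2) and Part 1 of Lemma 2.1,
$$0\le E\le4\lambda^2K\min\{u,v\},\qquad 0\le r\le\frac{2\sigma\mu}{\rho(\lambda)}\le8\sigma\min\{u,v\}.$$
Put $\eta=4\lambda^2K+8\sigma=\lambda/(5\theta)$. Then
$$\|h'\|\le(1-\lambda)\|h\|+\eta\|\omega\|\le(1-\lambda+\eta)\sqrt{10n\mu}\le(1-\sigma)\sqrt{10n\mu},$$
so $z'\in\mathcal N(10n,\mu')$.

Now take $\hat z'=(1-\lambda-8\sigma)\hat z+\lambda z^*+8\sigma z\in\mathcal A$. Then
$$\hat p':=\hat z'-(h',h')=(1-\lambda-8\sigma)\hat p+\lambda z^*+\big[8\sigma p+(E-r,E-r)\big],$$
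and the bracket lies between $0$ and $\eta p$. Since $\sigma\le\lambda/24$, this gives $\hat p'\ge\frac34z^*$. It also gives $\hat p'\le\tilde p+\eta p$, where $\tilde p=(1-\lambda)\hat p+\lambda z^*$.

Because $\hat p-\frac34z^*\ge0$ and $\langle z^*,z^*\rangle=0$, we have $\frac32\langle\hat p,z^*\rangle\le\langle\hat p,\hat p\rangle$. Therefore
$$\langle\tilde p,\tilde p\rangle\le(1-\lambda)(1+\lambda/3)\langle\hat p,\hat p\rangle\le12n\mu(1-2\lambda/3).$$
By (6.2), $\langle\tilde p,p\rangle\le16\theta n\mu$. Since $\eta\le1/3$, we conclude that
$$\langle\hat p',\hat p'\rangle\le12n\mu\Big(1-\frac{2\lambda}3+\frac{8\theta\eta}3+\eta^2\Big)\le12n\mu\Big(1-\frac\lambda{15}\Big)\le12n\mu'.$$
This completes the induction. The iteration bound follows from (2.3). □

For strictly feasible linear programs, the bound of [9] has a better dependence on the dimension. Theorem 6.1 applies in addition to non-monotone problems and to problems with no strictly feasible point.

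## 7 Concluding Remarks

The Burke–Xu algorithm does not need bounded inverse Jacobians in order to converge linearly. A lower bound of order $-\mu$ on the complementarity gap at the Newton point is enough, and sufficient matrices supply such a bound once $\mu$ is small. Among $P_0+R_0$ matrices, and for $\beta>2$, the sufficient ones are exactly those that give a uniform linear rate for every $q$.

Several questions remain. Under (H1) alone, our constant $\bar\gamma$ may depend on the starting point, and we prove convergence of $\operatorname{dist}(z^k,S)$, not of $z^k$ itself. Theorem 5.1 produces arbitrarily long stalls from different starting points; it does not exhibit a single run that converges sublinearly. Finally, Theorem 6.1 concerns prescribed steps. For the backtracking algorithm we have no polynomial bound on the length of the phase that precedes the rate (1.1).

## References

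[1] J.V. Burke and S. Xu. The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. *Math. Oper. Res.*, 23:719–734, 1998.

[2] J.V. Burke and S. Xu. A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem. *Math. Program.*, 87:113–130, 2000.

[3] J.V. Burke and S. Xu. Complexity of a noninterior path-following method for the linear complementarity problem. *J. Optim. Theory Appl.*, 112:53–76, 2002.

[4] B. Chen and P.T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 14:1168–1190, 1993.

[5] B. Chen and N. Xiu. A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions. *SIAM J. Optim.*, 9:605–623, 1999.

[6] R.W. Cottle and S.-M. Guu. Two characterizations of sufficient matrices. *Linear Algebra Appl.*, 170:65–74, 1992.

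[7] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[8] R.W. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, 114/115:231–249, 1989.

[9] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[10] L.T.K. Hien and C.B. Chua. A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities. arXiv:1802.02563, 2018.

[11] K. Hotta, M. Inaba, and A. Yoshise. A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems. *Comput. Optim. Appl.*, 17:183–201, 2000.

[12] K. Hotta and A. Yoshise. Global convergence of a class of non-interior point algorithms using Chen–Harker–Kanzow–Smale functions for nonlinear complementarity problems. *Math. Program.*, 86:105–133, 1999.

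[13] Z.-H. Huang, L. Qi, and D. Sun. Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP. *Math. Program.*, 99:423–441, 2004.

[14] Z.-H. Huang and J. Sun. A non-interior continuation algorithm for the $P_0$ or $P_*$ LCP with strong global and local convergence properties. *Appl. Math. Optim.*, 52:237–262, 2005.

[15] C. Kanzow. Some noninterior continuation methods for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 17:851–868, 1996.

[16] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer-Verlag, Berlin, 1991.

[17] S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study*, 14:206–214, 1981.

[18] H. Väliaho. $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, 239:103–108, 1996.

[19] S. Xu and J.V. Burke. A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques. *Math. Program.*, 86:91–103, 1999.

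[20] Y. Zhang. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM J. Optim.*, 4:208–227, 1994.
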